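# Discrepancy Determines How Much a Private Bootstrap Can Release

Claude

*Autonomous unpublished manuscript*

## Abstract

A smoothed bootstrap turns a private dataset into a distribution by a deterministic rule and publishes $m$ independent draws from it. Sampling is then the only source of privacy. We determine the best accuracy of such a release, over all smoothing rules and for every class $\mathcal F$ of test functions on a finite domain. With $n$ private records, $(\epsilon,\delta)$-differential privacy and $\epsilon n\le m\le\epsilon^2n^2$, the least possible bias is

$$\frac{\operatorname{disc}_{\mathcal F}(s)}{s},\qquad s=\frac{\epsilon^2n^2}{m},$$

where $\operatorname{disc}_{\mathcal F}(s)$ is the hereditary discrepancy of $\mathcal F$ on $s$ points. The upper and lower bounds match up to factors polylogarithmic in $n$, $1/\delta$ and the domain size, with no dependence on $|\mathcal F|$. In particular, resampling alone attains the minimax Kolmogorov–Smirnov rate in every fixed dimension. The result is information-theoretic: our smoothing rule is not computationally efficient.

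## 1. Introduction

A common way to produce synthetic data is to fit a distribution to confidential records and sample from it. Every synthetic record reveals a little about the fit, so a larger release needs a smoother, more biased fit. A curator would like to know how many records can be published at a given bias, and how the answer depends on the statistics to be preserved.

*Delving into Bootstrapping for Differential Privacy* (Anonymous, n.d.) studies this question for one smoothing rule, which adds the same pseudocount to every point of the domain. It gives sufficient conditions for differential privacy (DP). The resulting bias grows linearly with the domain size, and the estimation rate deteriorates with the dimension. This leaves open whether those losses come from pseudocounts or from resampling itself.

We answer the question for all smoothing rules and all integral probability metrics at once. The answer is given by discrepancy, which measures how evenly a set of points can be split in two, as judged by the test functions. The parameters $n$, $m$ and $\epsilon$ matter only through the effective size $s=\epsilon^2n^2/m$.

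Our contributions are the following. (1) We construct a deterministic density estimator that is accurate at the discrepancy rate and stable both pointwise and in Hellinger distance, and we turn it into a private bootstrap. (2) We prove a matching lower bound for every smoothing rule, by running the mechanism repeatedly on its own output. (3) We derive optimal rates for the Kolmogorov–Smirnov (KS), halfspace, Wasserstein and total variation distances. For example, at constant $\epsilon$ one can publish about $\sqrt n$ full-size resamples with KS bias below $n^{-1/2}$, and no more.

## 2. Related Work

The closest works are Anonymous (n.d.), Wasserman and Zhou (2010) and Boedihardjo et al. (2021). Wasserman and Zhou sample from a histogram mixed with the uniform distribution, under pure DP. They obtain the KS rate $\sqrt{\log n}\,n^{-2/(d+6)}$ and ask whether such slow rates are intrinsic. Machanavajjhala et al. (2008) analyze a related Dirichlet scheme. Boedihardjo et al. use noiseless sampling to preserve low-order marginals on the Boolean cube. Their guarantee covers fewer than $\sqrt n$ synthetic records and assumes a bounded data density. Each of these papers analyzes a particular rule.

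Raskhodnikova et al. (2021) and Cheu and Nayak (2024) study private sampling from specific distribution families in total variation. Pierquin et al. (2026) and Min and Shen (2026) study how privacy depends on release size for generators trained with noise. The latter find a capacity of order $n^2$ for regular parametric generators.

Muthukrishnan and Nikolov (2012) and Nikolov et al. (2013) connected discrepancy to private query answering. Nikolov et al. (2026) use hereditary discrepancy to build small covers, as our Lemma 6 does. Their mechanisms inject noise, so they do not describe the tradeoff between bias and sample size studied here.

Our proofs use several known ideas:

- The estimator starts from regularized maximum entropy (Dudík et al., 2007) and multiplicative weights (Hardt and Rothblum, 2010), with weights kept in a bounded range (Herbster and Warmuth, 2001).
- Stability comes from curvature of the objective (Bousquet and Elisseeff, 2002). It is amplified by averaging over subsamples (Breiman, 1996; Dwork and Feldman, 2018).
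- We use dyadic partial sums (Dwork et al., 2010), the Lipschitz property of two-sided reflection (Kruk et al., 2007), and the link between shattering and discrepancy (see Mendelson, 2011).
- The lower bound ends with partial coloring (Beck, 1981) and the rounding argument of Lovász et al. (1986).

To our knowledge, the pair of functionals in (1), which reconciles clipping with concavity, and the feedback argument of Lemma 5 are new.

## 3. Problem Statement

Let $\Sigma$ be a domain of size $N\ge2$. A dataset $D\in\Sigma^n$ has empirical distribution $h^D$. We write $D\sim D'$ if the datasets differ in at most one record. Logarithms are natural, $C,C_1,C_2$ denote absolute constants, and

$$L=\log(8Nn).$$

**Definition 1 (DP).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $P[\mathcal M(D)\in E]\le e^\epsilon P[\mathcal M(D')\in E]+\delta$ for all events $E$ and all $D\sim D'$.

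Accuracy is measured by a possibly infinite class $\mathcal F\subseteq[0,1]^\Sigma$ through

$$\|z\|_{\mathcal F}=\sup_{f\in\mathcal F}|\langle z,f\rangle|\le\|z\|_1,\qquad z\in\mathbb R^\Sigma .$$

We assume that some $f\in\mathcal F$ takes both values $0$ and $1$. This only fixes the scale. Any bounded class with a nonconstant member can be put in this form by shifting its members, rescaling the class and taking its closure.

**Definition 2 (Optimal bias).** A *smoothing* is any deterministic map $D\mapsto Q_D$ from $\Sigma^n$ to distributions on $\Sigma$. Its bias is $\max_D\|Q_D-h^D\|_{\mathcal F}$. We write $b^*(n,m,\epsilon,\delta)$ for the infimum of the bias over smoothings for which releasing $D^*\sim Q_D^{\otimes m}$ is $(\epsilon,\delta)$-DP.

Discarding samples preserves privacy, so $b^*$ is nondecreasing in $m$.

**Definition 3 (Hereditary discrepancy).** For real $s\ge1$,

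$$\operatorname{disc}(s)=\max_{X\subseteq\Sigma,\ |X|\le s}\ \min_{\chi\in\{-1,1\}^X}\|\chi\|_{\mathcal F},$$

where $\chi$ is extended by zero outside $X$.

This function is nondecreasing, and $1\le\operatorname{disc}(s)\le s$.

We also use the Hellinger distance $\operatorname{Hel}(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. Its square is jointly convex, and $\|P-P'\|_1\le2\operatorname{Hel}(P,P')$.

## 4. Challenges of Optimal Smoothing

**Pseudocounts pay for the whole domain.** The conditions in Theorem 2 of Anonymous (n.d.) force a pseudocount $k\ge\sqrt m/\epsilon$. The uniform distribution then receives weight $kN/(n+kN)$, and the bias is at least $\frac14\min\{1,N/\sqrt s\}$ for every class. We will show that the optimal KS bias is about $1/s$. Reaching it requires a smoothing that adapts to both $\mathcal F$ and the data.

**Two kinds of stability are needed.** Consider an estimator computed from $t$ records. Hellinger stability controls the typical privacy loss of a draw, and pointwise ratio stability controls its tail. The empirical distribution moves by at most $2/t$ in squared Hellinger distance when one record changes, but its ratios are unbounded. Bounded ratios alone, amplified by subsampling and composed over $m$ draws, support only $t\approx\sqrt s$. To reach $t\approx s$, one estimator must have both properties.

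**Clipping does not commute with averaging.** To limit the influence of a record, we clip log-densities to a bounded range. To obtain a concave objective, we optimize over mixtures of clipped functions. Accuracy should follow by tilting the optimizer along a test function. However, some components of a mixture may already be clipped, so their mean does not follow the tilt. We replace the mean by two quantile-like functionals, one concave and one convex, which do follow it.

## 5. An Optimal Bootstrapping Mechanism

### 5.1. Algorithm and Main Results

Fix a subsample size $1\le t\le n$ and put

$$B=8L,\quad \eta=\frac1{8t},\quad \tau=\frac1{Nt},\quad \kappa=2\cdot10^6L^3,\quad \Gamma=C_2L^4\operatorname{disc}(t),$$

where $C_2\ge1$ is the constant from Lemma 2.

A *word* is a finite sequence $w=(g_1,\dots,g_l)$ of letters from $\mathcal A=\mathcal F\cup(-\mathcal F)\cup\{\mathbf 1,-\mathbf 1\}$. Its length is $|w|=\eta l$. It defines a function $\theta_w=\theta_l\in[0,B]^\Sigma$ by the coordinatewise recursion

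$$\theta_0=0,\qquad \theta_i=\min\{B,\max\{0,\theta_{i-1}+\eta g_i\}\}.$$

Lemma 2 assigns to each word a short, data-independent description $\operatorname{sk}(w)$, called its *sketch*.

For a finitely supported distribution $\nu$ on words and $y\in\Sigma$, define

$$A_y(\nu)=\min_{0\le c\le B}\big\{c+B\,\nu[\theta_w(y)>c]\big\},\qquad q_y(\nu)=\tau\max_{0\le c\le B}e^c\,\nu[\theta_w(y)\ge c]^{2L}.\tag{1}$$

Both extrema are attained by semicontinuity. Also $0\le A_y\le B$ and $q_y\ge\tau$. For $S\in\Sigma^t$, let

$$\Phi_S(\nu)=t\langle h^S,A(\nu)\rangle-t\|q(\nu)\|_1-2\kappa\Gamma\,\mathbb E_\nu|w|+\kappa\,\mathcal H_\nu(\operatorname{sk}),\tag{2}$$

where $\mathcal H_\nu(\operatorname{sk})$ is the Shannon entropy of the sketch of $w\sim\nu$. The mechanism has three steps.

1. **Fitting.** For each multiset $S$ of size $t$, fix $\nu_S$ with $\Phi_S(\nu_S)\ge\sup\Phi_S-\eta$. Set $P_S=q(\nu_S)/\|q(\nu_S)\|_1$. If $t<6\kappa\Gamma$, let $P_S$ be uniform instead.
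2. **Smoothing.** Let $Q_D$ be the exact average of $P_S$ over all $\binom nt$ subsamples of $D$.
3. **Bootstrapping.** Publish $m$ independent draws from $Q_D$.

Only the last step is random.

**Theorem 1.** *Let $0<\epsilon\le1$, $0<\delta\le(128n)^{-2}$ and $\epsilon n\le m\le\epsilon^2n^2$. Put $s=\epsilon^2n^2/m$. For every class $\mathcal F$,*

$$\frac1{CL^7}\cdot\frac{\operatorname{disc}(s)}s\ \le\ b^*(n,m,\epsilon,\delta)\ \le\ CL^8\log(1/\delta)\cdot\frac{\operatorname{disc}(s)}s .$$

*The upper bound holds for all $\delta\le1/2$. It is attained by the mechanism above with $t=\lfloor s/(10^5L\log(1/\delta))\rfloor$, where $Q_D$ is taken to be uniform if $t=0$.*

The main ingredient of the upper bound is the following theorem.

**Theorem 2.** *For every $1\le t\le n$ and all $S\sim S'$ in $\Sigma^t$:*

*(a) $\|P_S-h^S\|_{\mathcal F}\le CL^7\operatorname{disc}(t)/t$;*

*(b) $P_S(y)\le17P_{S'}(y)$ for every $y\in\Sigma$;*

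*(c) $\operatorname{Hel}^2(P_S,P_{S'})\le40L/t$.*

For (a), we append one letter to every word and use near-optimality. For (b) and (c), we use that one record changes (2) by at most $B$. Curvature of the entropy term then keeps the sketch distributions close, and curvature of $\|q\|_1$ gives the Hellinger bound.

For the lower bound, we hide a bit string in a small fraction of a dataset and fill the rest with copies of one record. We draw a synthetic record, use it as the next filler, and repeat. Small bias makes the hidden signal accumulate along this Markov chain. Privacy keeps the chains for different strings close in total variation. A counting argument then finds two distant strings with nearly equal statistics, which is a low-discrepancy partial coloring. Full proofs are in Appendices A–C.

### 5.2. Connection to Maximum Entropy

If $\nu$ is concentrated on one word, then $A=\theta_w$ and $q=\tau e^{\theta_w}$. In that case (2) is a Poisson log-likelihood with an $\ell_1$-type penalty. Without clipping, this is the dual form of regularized maximum entropy.

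For a general $\nu$, the two appearances of the log-density are treated differently. The likelihood uses the concave functional $A_y$, while the normalizing term uses $q_y$, whose square root is convex. Lemma 3 shows that both respond to a tilt as the usual first-order argument requires.

### 5.3. Utility for Estimating Data Distribution

In this section $\delta\le(128n)^{-2}$, and $\log N$ and $\log(1/\delta)$ are at most polylogarithmic in $n$. A tilde hides polylogarithmic factors in $n$, and the dimension $d$ is fixed.

*Table 1.* Optimal bias, up to polylogarithmic factors, for $\epsilon n\le m\le\epsilon^2n^2$. The first three rows use $\Sigma=\{0,1/n,\dots,1\}^d$.

| Distance | $\operatorname{disc}(s)$ | Optimal bias |
|---|---|---|
| Kolmogorov–Smirnov | $1$ | $m/(\epsilon n)^2$ |
| Halfspaces | $s^{1/2-1/(2d)}$ | $(m/(\epsilon n)^2)^{(d+1)/(2d)}$ |
| 1-Wasserstein | $s^{1-1/d}$ | $(m/(\epsilon n)^2)^{1/d}$ |
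| Total variation | $\min\{s,N\}$ | $\min\{1,Nm/(\epsilon n)^2\}$ |

The first discrepancy bound is in Nikolov (2017). The second is due to Alexander (1990) and Matoušek (1995). The third follows from a short matching of the points and from a separated subset of the grid. The fourth is immediate.

Balancing bias against sampling error gives the best accuracy of the published records themselves.

**Corollary 3.** *Let $\mathcal F$ be $\{0,1\}$-valued with bounded VC dimension. Suppose $\operatorname{disc}(s)=\tilde\Theta(s^a)$ for $1\le s\le n$, with fixed $0\le a<1/2$. Let $2/n\le\epsilon\le1$.*

*(i) Over all $m$ and all smoothings whose release is $(\epsilon,\delta)$-DP, the infimum of $\max_D\mathbb E\|h^{D^*}-h^D\|_{\mathcal F}$ is*

$$\tilde\Theta\big((\epsilon n)^{-(2-2a)/(3-2a)}\big).$$

*(ii) For fixed $\epsilon$, the largest number of size-$n$ resamples that can be jointly released with bias at most $n^{-1/2}$ is $\tilde\Theta(n^{(1-2a)/(2-2a)})$.*

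For KS distance these quantities are $(\epsilon n)^{-2/3}$ and $\sqrt n$. For halfspaces they are $(\epsilon n)^{-(d+1)/(2d+1)}$ and $n^{1/(d+1)}$.

**Corollary 4.** *Let the records be i.i.d. on $[0,1]^d$ with distribution function $F$ and density at most $M$. Let $F_n$ be their empirical distribution function, and let $2/n\le\epsilon\le1$. There is an $(\epsilon,\delta)$-DP smoothed bootstrap whose output has an empirical distribution function $F^*$ satisfying*

$$\mathbb E\|F^*-F\|_\infty\le\mathbb E\|F_n-F\|_\infty+Md/n+\tilde O\big((\epsilon n)^{-2/3}\big).$$

For fixed $\epsilon$ this is the minimax rate $n^{-1/2}$, and privacy contributes only a lower-order term. The rate was already attainable by adding noise to dyadic counts. Corollary 4 attains it by sampling alone, whereas the exponents in Wasserman and Zhou (2010) and Anonymous (n.d.) for smoothed histograms tend to zero as $d$ grows.

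## 6. Conclusion

For every class of test functions, hereditary discrepancy at size $\epsilon^2n^2/m$ determines the optimal bias of a private smoothed bootstrap up to polylogarithmic factors. We have not optimized those factors, and they are substantial when the domain is exponentially large. Efficient versions of the smoothing, and a characterization for $m<\epsilon n$, remain open.

## References

R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 1990.

N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 1997.

Anonymous. Delving into bootstrapping for differential privacy. Manuscript, n.d.

M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica*, 1981.

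M. Boedihardjo, T. Strohmer, and R. Vershynin. Private sampling: a noiseless approach for generating differentially private synthetic data. arXiv:2109.14839, 2021.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

L. Breiman. Bagging predictors. *Machine Learning*, 1996.

A. Cheu and D. Nayak. Differentially private multi-sampling from distributions. arXiv:2412.10512, 2024.

M. Dudík, S. Phillips, and R. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *JMLR*, 2007.

C. Dwork and V. Feldman. Privacy-preserving prediction. *COLT*, 2018.

C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

M. Herbster and M. Warmuth. Tracking the best linear predictor. *JMLR*, 2001.

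Ł. Kruk, J. Lehoczky, K. Ramanan, and S. Shreve. An explicit formula for the Skorokhod map on $[0,a]$. *Annals of Probability*, 2007.

L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 1986.

A. Machanavajjhala, D. Kifer, J. Abowd, J. Gehrke, and L. Vilhuber. Privacy: theory meets practice on the map. *ICDE*, 2008.

J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete & Computational Geometry*, 1995.

S. Mendelson. Discrepancy, chaining and subgaussian processes. *Annals of Probability*, 2011.

R. Min and X. Shen. Privacy and release size in synthetic data: optimal disclosure power. arXiv:2612.18601, 2026.

S. Muthukrishnan and A. Nikolov. Optimal private halfspace counting via discrepancy. *STOC*, 2012.

A. Nikolov. Tighter bounds for the discrepancy of boxes and polytopes. *Mathematika*, 2017.

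A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.

A. Nikolov, H. Tang, and J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358, 2026.

C. Pierquin, A. Bellet, M. Tommasi, and M. Boussard. Privacy amplification persists under unlimited synthetic data release. arXiv:2602.04895, 2026.

S. Raskhodnikova, S. Sivakumar, A. Smith, and M. Swanberg. Differentially private sampling from distributions. *NeurIPS*, 2021.

L. Wasserman and S. Zhou. A statistical framework for differential privacy. *JASA*, 2010.

## A. Proof of Theorem 2

Write $\gamma=\operatorname{disc}(t)$. We prove (a) with the bound $6\kappa\Gamma/t$. If $t<6\kappa\Gamma$, this bound exceeds one and $P_S$ is constant, so all three claims hold. Assume from now on that $t\ge6\kappa\Gamma$.

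We use one published result. A class *shatters* a set $X$ with margin $\sigma$ if there are levels $r_x$ such that, for each $\chi\in\{-1,1\}^X$, some member $g_\chi$ satisfies $\chi_x(g_\chi(x)-r_x)\ge\sigma$ on $X$.

**Covering theorem** (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). *Let $0<\sigma\le1$. Suppose a class of $[-1,1]$-valued functions on $N$ points shatters no set of more than $v$ points with margin $\sigma/8$. Then it has a $\sigma/2$-net in the supremum norm of size at most $\exp(C(v+1)\log^2(2N/\sigma))$.*

**Lemma 1.** *If $8\gamma/t<\sigma\le1$, then $\operatorname{conv}\mathcal A$ has a $\sigma$-net in the supremum norm of size at most $\exp(C_1L^2\gamma/\sigma)$.*

*Proof.* Let $\mathcal K=\operatorname{conv}(\mathcal F\cup-\mathcal F)$. Suppose $\mathcal K$ shatters $X$ with margin $\sigma/8$, where $|X|\le t$. For each coloring $\chi$, the function $g=(g_\chi-g_{-\chi})/2$ belongs to $\mathcal K$, so

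$$\|\chi\|_{\mathcal F}\ge\langle\chi,g\rangle\ge|X|\sigma/8 .$$

Hence $|X|\le8\gamma/\sigma<t$. Subsets of shattered sets are shattered, so this bound holds for every shattered set.

Apply the covering theorem to $\mathcal K$, noting that $\log(2N/\sigma)\le L$. Finally, $\operatorname{conv}\mathcal A\subseteq\mathcal K+[-1,1]\mathbf 1$, and the interval $[-1,1]$ has a $\sigma/2$-net with at most $1+2/\sigma$ points. □

Put $J=\lfloor t/(20L\gamma)\rfloor$. Our assumption on $t$ gives $J\ge t/(40L\gamma)$.

**Lemma 2.** *For a suitable absolute constant $C_2$, there is a map $\operatorname{sk}$ on words with the following properties.*

*(i) For every letter $g$, $\operatorname{sk}(w)$ is determined by $\operatorname{sk}(wg)$.*

*(ii) If $\operatorname{sk}(w)=\operatorname{sk}(w')$ and $|w|\le J/8$, then $\|\theta_w-\theta_{w'}\|_\infty\le1$.*

*(iii) $\mathcal H_\nu(\operatorname{sk})\le L+\Gamma\,\mathbb E_\nu|w|$ for every finitely supported $\nu$.*

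*Proof.* Cut a word into consecutive blocks of $t$ letters, each of length $1/8$. A *run* is a set of block indices $I=\{i2^j+1,\dots,(i+1)2^j\}\subseteq\{1,\dots,J\}$ all of whose blocks are complete.

For each run size, fix a net from Lemma 1 at resolution $\sigma_I=1/(2L|I|)$. This is allowed because $\sigma_I\ge10\gamma/t$. The sketch records the exact number of letters and, for each run, the net point nearest to the average of its letters. Ties are broken by a fixed order.

(i) The sketch of $wg$ gives the number of letters of $w$, and hence the runs of $w$. Their net points are unchanged by appending $g$.

(ii) Let $W_i=\eta\sum_{j\le i}g_j$, and define $W_i'$ likewise. A net point determines the increment of $W$ over its run to within $(|I|/8)\sigma_I=1/(16L)$. Any prefix is a union of at most $\log_2J+1\le2L$ runs and one incomplete block. Thus

$$\|W_i-W_i'\|_\infty\le2\Big(\frac{2L}{16L}+\frac18\Big)=\frac12\quad\text{for all }i.$$

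The function $\phi_i=\theta_i-W_i$ satisfies, coordinatewise,

$$\phi_i=\operatorname{median}(-W_i,\ \phi_{i-1},\ B-W_i).$$

The median is 1-Lipschitz in the supremum norm. By induction $\|\phi_i-\phi_i'\|_\infty\le1/2$, and (ii) follows.

(iii) The number $k$ of complete blocks is at most $8|w|$. Comparison with the weights $2^{-k-1}$ shows that $k$ has entropy at most $(1+8\mathbb E|w|)\log2$. The number of letters therefore has entropy at most $\log(2t)+6\mathbb E|w|$.

Given the number of letters, a run $I$ contributes entropy at most $2C_1L^3\gamma|I|$. There are at most $2L$ run sizes, and runs of equal size are disjoint. The total entropy is at most $L+(6+32C_1L^4\gamma)\mathbb E|w|$. Take $C_2=32C_1+6$. □

**Lemma 3.** *Let $\nu^+$ be the law of $wg$ for $w\sim\nu$ and a fixed $g\in\mathcal A$. Fix $y\in\Sigma$ and put $b=\eta g(y)$.*

*(i) $A_y(\nu^+)\ge\min\{B,A_y(\nu)+b\}$.*

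*(ii) $q_y(\nu^+)\le(1+b+\eta^2)q_y(\nu)+\tau\eta$.*

*(iii) If $A_y(\nu)>B-\eta$, then $q_y(\nu)>B+1$.*

*Proof.* Write $\theta=\theta_w(y)$ and $\theta^+=\theta_{wg}(y)$.

(i) The choice $c=B$ in (1) gives the value $B$. For $c<B$, the event $\theta>c-b$ implies $\theta^+>c$. So the value at $c$ is at least $c+B\nu[\theta>c-b]$. There are three cases:

- If $c-b<0$, the probability is one and the value is at least $B$.
- If $0\le c-b\le B$, the value is at least $A_y(\nu)+b$ by (1).
- If $c-b>B$, the value is at least $c>B+b\ge A_y(\nu)+b$.

(ii) The choice $c=0$ gives the value $\tau$. For $c>0$, the event $\theta^+\ge c$ implies $\theta\ge c-b$. So the value at $c$ is at most $\tau e^c\nu[\theta\ge c-b]^{2L}$. Again there are three cases:

- If $c-b<0$, this is at most $\tau e^b\le e^bq_y(\nu)$.
- If $0\le c-b\le B$, it is at most $e^bq_y(\nu)$ by (1).
- If $c-b>B$, it is zero.

Hence $q_y(\nu^+)\le\max\{\tau,e^bq_y(\nu)\}$. Now use $e^bq_y(\nu)\ge(1-\eta)\tau$ and $e^b\le1+b+\eta^2$.

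(iii) Taking $c=B/2$ in the definition of $A_y$ gives $\nu[\theta>B/2]>1/2-\eta/B>1/e$. Taking the same $c$ in the definition of $q_y$ gives

$$q_y(\nu)\ge\tau e^{4L}e^{-2L}\ge8e^L>B+1.\qquad\square$$

*Proof of Theorem 2.* The point mass at the empty word has objective value $-1$. By Lemma 2(iii), every $\nu$ satisfies

$$\Phi_S(\nu)\le tB+\kappa L-t\|q(\nu)\|_1-\kappa\Gamma\,\mathbb E_\nu|w|.$$

So the supremum is finite and $\nu_S$ exists. Write $\nu=\nu_S$ and $q=q(\nu)$. Since $\Phi_S(\nu)\ge-2$ and $\kappa L+2\le t$,

$$\|q\|_1\le B+1,\qquad \mathbb E_\nu|w|\le\frac{9Lt}{\kappa\Gamma}.\tag{3}$$

**Accuracy.** By (3) and Lemma 3(iii), $A_y(\nu)\le B-\eta$ for all $y$. Append any $g\in\mathcal A$. Lemma 3(i) gives $A(\nu^+)\ge A(\nu)+\eta g$. By Lemma 2(i), the entropy of the sketch does not decrease. Near-optimality and Lemma 3(ii) now yield

$$\eta\ge\Phi_S(\nu^+)-\Phi_S(\nu)\ge\eta\big(t\langle h^S-q,g\rangle-t\eta\|q\|_1-1-2\kappa\Gamma\big).$$

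It follows that $\langle h^S-q,g\rangle\le3\kappa\Gamma/t$ for all $g\in\mathcal A$. Therefore

$$\|q-h^S\|_{\mathcal F}\le\frac{3\kappa\Gamma}t,\qquad \big|\|q\|_1-1\big|\le\frac{3\kappa\Gamma}t\le\frac12.\tag{4}$$

Since $\|P_S-q\|_1=\big|\|q\|_1-1\big|$, part (a) follows.

**Hellinger stability.** Let $\nu'=\nu_{S'}$, $q'=q(\nu')$ and $\bar\nu=(\nu+\nu')/2$. Let $V$ be the total variation distance between the two sketch distributions.

Each $A_y$ is a minimum of affine functions of $\nu$, so it is concave. Each $\sqrt{q_y}$ is a maximum of convex functions, so it is convex. Consequently

$$q_y(\bar\nu)\le\Big(\frac{\sqrt{q_y}+\sqrt{q_y'}}2\Big)^2=\frac{q_y+q_y'}2-\frac{\big(\sqrt{q_y}-\sqrt{q_y'}\big)^2}4 .$$

The sketch entropy at $\bar\nu$ exceeds the average of the two entropies by their Jensen–Shannon divergence. By Pinsker's inequality, this is at least $V^2/2$. Thus both $\Phi=\Phi_S$ and $\Phi=\Phi_{S'}$ satisfy

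$$\Phi(\bar\nu)\ge\frac{\Phi(\nu)+\Phi(\nu')}2+G,\qquad G=\frac t4\big\|\sqrt q-\sqrt{q'}\big\|_2^2+\frac\kappa2V^2 .$$

Add the two inequalities and use near-optimality of $\nu$ and $\nu'$. Because $|\Phi_S-\Phi_{S'}|\le B$ everywhere,

$$2G\le\tfrac12\big[(\Phi_S-\Phi_{S'})(\nu)-(\Phi_S-\Phi_{S'})(\nu')\big]+2\eta\le B+2\eta\le10L .$$

Hence

$$\big\|\sqrt q-\sqrt{q'}\big\|_2^2\le\frac{20L}t,\qquad V\le\sqrt{\frac{10L}\kappa}\le\frac1{440L}.\tag{5}$$

By (4), both $\sqrt q$ and $\sqrt{q'}$ have Euclidean norm at least $1/\sqrt2$. Normalization is $\sqrt2$-Lipschitz on such vectors, which proves (c).

**Pointwise stability.** By (3) and Markov's inequality,

$$\nu[\,|w|>J/8\,]\le\frac{72Lt}{\kappa\Gamma}\cdot\frac{40L\gamma}t\le\frac1{440L}.$$

Couple $w\sim\nu$ and $w'\sim\nu'$ so that their sketches agree with probability $1-V$. By (5) and Lemma 2(ii), $\|\theta_w-\theta_{w'}\|_\infty\le1$ except with probability at most $1/(220L)$.

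Fix $y$. Let $c$ attain the maximum defining $q_y$, and let $p=\nu[\theta_w(y)\ge c]$. Since $q_y\ge\tau$, we have $p\ge e^{-B/(2L)}=e^{-4}$. With $c'=\max\{c-1,0\}$, and using $4e^4<220$,

$$\nu'[\theta_{w'}(y)\ge c']\ge p-\frac1{220L}\ge p\Big(1-\frac1{4L}\Big).$$

It follows that

$$q_y'\ge e^{-1}\Big(1-\frac1{4L}\Big)^{2L}q_y\ge\frac{q_y}{2e}.$$

By (4), normalization costs a further factor of at most $3$. Since $6e<17$, part (b) follows. □

## B. Proof of the Upper Bound in Theorem 1

If $t=0$, the uniform smoothing is private and the claimed bound exceeds one. Assume $t\ge1$. The average of $h^S$ over subsamples is $h^D$, so Theorem 2(a) gives

$$\|Q_D-h^D\|_{\mathcal F}\le CL^7\frac{\operatorname{disc}(t)}t\le 2\cdot10^5\,CL^8\log(1/\delta)\frac{\operatorname{disc}(s)}s .$$

It remains to prove privacy. Let $D$ and $D'$ differ at index $i$, and put $\lambda=t/n\le1/2$. Splitting the subsamples according to whether they contain $i$ gives

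$$Q_D=(1-\lambda)U_0+\lambda U,\qquad Q_{D'}=(1-\lambda)U_0+\lambda U'.$$

Take a uniform subsample containing $i$ and replace $i$ by a uniform index outside it. The result is a uniform subsample avoiding $i$. Theorem 2(b) therefore gives $U,U'\le17U_0$ pointwise, so $\max\{U,U'\}\le34Q_{D'}$. Theorem 2(c) and convexity give $\operatorname{Hel}^2(U,U')\le40L/t$.

Let $z=Q_D/Q_{D'}-1=\lambda(U-U')/Q_{D'}$. Then $\mathbb E_{Q_{D'}}z=0$ and $|z|\le34\lambda$. Moreover,

$$\mathbb E_{Q_{D'}}z^2=\lambda^2\sum_y\frac{(\sqrt U+\sqrt{U'})^2}{Q_{D'}}\big(\sqrt U-\sqrt{U'}\big)^2\le136\lambda^2\cdot\frac{40L}t=\frac{5440Lt}{n^2}.$$

Put $u=2\log(1/\delta)/\epsilon\ge1$. Since $s\le\epsilon n$, the choice of $t$ ensures $(u+1)|z|\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E_{Q_D}\Big(\frac{Q_D}{Q_{D'}}\Big)^u=\mathbb E_{Q_{D'}}(1+z)^{u+1}\le1+4u^2\,\mathbb E_{Q_{D'}}z^2 .$$

Let $Z$ be the log-likelihood ratio of $m$ independent draws from $Q_D$. Markov's inequality gives

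$$P[Z>\epsilon]\le\exp\Big(-2\log(1/\delta)+\frac{87040\,Lt\log^2(1/\delta)}s\Big)\le\delta .$$

Splitting any event according to whether $Z\le\epsilon$ proves $(\epsilon,\delta)$-DP. □

## C. Proof of the Lower Bound in Theorem 1

Fix a smoothing $Q$ with bias $\alpha$ whose release of $m$ draws is $(\epsilon,\delta)$-DP. The hypotheses imply $1\le s\le\epsilon n$ and $\delta\le\epsilon^2/4$. Write $e_x$ for the point mass at $x$.

**Lemma 4.** *For $D\sim D'$ and $0\le p\le1$,*

$$\operatorname{Hel}^2(Q_D,Q_{D'})\le\frac{2s}{n^2},\qquad \operatorname{Hel}^2\big((1-p)Q_D+pQ_{D'},\,Q_D\big)\le\frac{28p^2s}{n^2}+2p\delta .$$

*Proof.* Let $P=Q_D^{\otimes m}$ and $P'=Q_{D'}^{\otimes m}$. At a point where $P\ge P'$, put $\tilde P=\min\{P,e^\epsilon P'\}$. Then

$$(\sqrt P-\sqrt{P'})^2\le(\sqrt{\tilde P}-\sqrt{P'})^2+(P-\tilde P)\le\frac{\epsilon^2}4P+(P-e^\epsilon P')_+ .$$

By DP, the last terms sum to at most $\delta$. Treating the remaining points symmetrically gives $\operatorname{Hel}^2(P,P')\le\epsilon^2/2+2\delta\le\epsilon^2$. The affinity $1-\operatorname{Hel}^2/2$ is multiplicative over products, so

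$$\big(1-\tfrac12\operatorname{Hel}^2(Q_D,Q_{D'})\big)^m\ge1-\epsilon^2/2\ge e^{-\epsilon^2}.$$

Hence $\operatorname{Hel}^2(Q_D,Q_{D'})\le2\epsilon^2/m=2s/n^2$.

For the second claim, let $M$ be the mixture and let $E=\{Q_{D'}>e^2Q_D\}$. Outside $E$,

$$(\sqrt M-\sqrt{Q_D})^2\le(1+e)^2p^2\big(\sqrt{Q_{D'}}-\sqrt{Q_D}\big)^2,$$

and $(1+e)^2<14$. On $E$ we have $(\sqrt M-\sqrt{Q_D})^2\le M-Q_D\le pQ_{D'}$. Privacy of one draw gives

$$Q_{D'}(E)\le eQ_D(E)+\delta\le Q_{D'}(E)/e+\delta,$$

so $Q_{D'}(E)\le2\delta$. Summing over $\Sigma$ proves the claim. □

**Lemma 5 (Feedback).** *Let $0<\zeta\le1$ satisfy $\delta\le\zeta^2/n$. Let $1\le k\le s$ and $x_0,\dots,x_k\in\Sigma$. For $\chi\in\{0,1\}^k$ put*

$$u_\chi=\sum_{i=1}^k\big(\chi_ie_{x_i}+(1-\chi_i)e_{x_0}\big).$$

*There are distributions $\mu_\chi$ on $\Sigma$ with the following properties.*

*(i) $\|u_\chi-u_{\chi'}\|_{\mathcal F}\le2k\|\mu_\chi-\mu_{\chi'}\|_{\mathcal F}+4\alpha s/\zeta^2$ for all $\chi,\chi'$.*

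*(ii) $\mathbb E\|\mu_\chi-\mu_{\chi'}\|_1\le16\zeta$ for independent uniform $\chi,\chi'$.*

*Proof.* Put

$$r=\frac{\zeta^2n}{2s},\qquad R=\lceil r\rceil,\qquad \beta=\frac{kr}n\le\frac12,\qquad T=\lceil1/\beta\rceil\le\frac2\beta .$$

We have $kR\le n$. Indeed, either $R=1$ and $k\le s\le n$, or $R\le2r\le n/s$.

Given $y\in\Sigma$, form a random dataset as follows. Start with $n$ copies of $y$ and reserve $k$ disjoint blocks of $R$ positions. Independently for each $i$, with probability $r/R$, overwrite block $i$. The new value is $x_i$ if $\chi_i=1$ and $x_0$ otherwise.

Define a Markov kernel by $K_\chi(y,\cdot)=\mathbb E\,Q_D$, averaging over this dataset. Let $\mu_\chi$ be the law of the chain after $T$ steps from $x_0$.

(i) The expected empirical distribution of the dataset is $(1-\beta)e_y+\beta u_\chi/k$. The distribution $K_\chi(y,\cdot)$ is within $\alpha$ of it in $\|\cdot\|_{\mathcal F}$. Iterating, with $\omega=1-(1-\beta)^T\ge1/2$,

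$$\Big\|\mu_\chi-(1-\omega)e_{x_0}-\frac\omega ku_\chi\Big\|_{\mathcal F}\le\alpha\sum_{j<T}(1-\beta)^j=\frac{\alpha\omega}\beta .$$

Subtract the corresponding expression for $\chi'$ and multiply by $k/\omega$. Since $2k\alpha/\beta=4\alpha s/\zeta^2$, this gives (i).

(ii) Let $\chi^i$ be $\chi$ with bit $i$ flipped. We claim that for every $y$,

$$\operatorname{Hel}^2\big(K_\chi(y,\cdot),K_{\chi^i}(y,\cdot)\big)\le\frac{128r^2s}{n^2}.\tag{6}$$

If $r>1$, condition on which blocks are overwritten. The two datasets differ in at most $2r$ records. Lemma 4 and the triangle inequality give the bound $8r^2s/n^2$.

If $r\le1$, condition only on the other blocks. Both conditional laws have the form $(1-r)Q_D+rQ_{D'}$, with the same $D$ and with $D'\sim D$. Lemma 4 and the triangle inequality give the bound $4(28r^2s/n^2+2r\delta)$. This is at most $128r^2s/n^2$ because $\delta\le\zeta^2/n=2rs/n^2$.

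In both cases convexity removes the conditioning, proving (6).

If two kernels have affinity at least $1-\xi$ from every state, their $T$-step path laws have affinity at least $1-T\xi$. This follows by summing over the states from last to first. Passing to the endpoint cannot decrease affinity. Thus

$$\operatorname{Hel}^2(\mu_\chi,\mu_{\chi^i})\le T\cdot\frac{128r^2s}{n^2}\le\frac{128\zeta^2}k .$$

Apply the Poincaré inequality on the cube to the vector-valued function $\chi\mapsto\sqrt{\mu_\chi}$:

$$\mathbb E\operatorname{Hel}^2(\mu_\chi,\mu_{\chi'})\le\frac12\sum_{i=1}^k\mathbb E\operatorname{Hel}^2(\mu_\chi,\mu_{\chi^i})\le64\zeta^2 .$$

Part (ii) follows from $\|\cdot\|_1\le2\operatorname{Hel}$ and Jensen's inequality. □

**Lemma 6 (Rounding).** *Let $j\ge1$ be an integer and $\|z\|_1\le1$. There is $v\in\mathbb Z^\Sigma$ with $\|v\|_1\le j$ and $\|z-v/j\|_{\mathcal F}\le2L\operatorname{disc}(j)/j$.*

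*Proof.* Let $I=\lceil\log_2N\rceil$. Round $jz$ toward zero to a vector $v$ with entries in $2^{-I}\mathbb Z$. The error is at most $1\le\operatorname{disc}(j)$.

For $i=I,\dots,1$, suppose $v$ has entries in $2^{-i}\mathbb Z$ and $\|v\|_1\le j$. At most $2^ij$ entries are odd multiples of $2^{-i}$. Split them into $2^i$ sets of size at most $j$ and color each set optimally. The combined coloring $\chi$ has $\|\chi\|_{\mathcal F}\le2^i\operatorname{disc}(j)$.

Both vectors $v\pm2^{-i}\chi$ have entries in $2^{-i+1}\mathbb Z$, and their $\ell_1$ norms average to $\|v\|_1$. Replace $v$ by the one of smaller norm. This adds error at most $\operatorname{disc}(j)$. The total error is at most $(I+1)\operatorname{disc}(j)\le2L\operatorname{disc}(j)$. □

*Proof of the lower bound.* First choose $f\in\mathcal F$ and points with $f(x_0)=0$ and $f(x_1)=1$. Apply Lemma 5 with $k=1$ and $\zeta=2^{-7}$. Part (ii) gives $\|\mu_0-\mu_1\|_1\le32\zeta$. Part (i) then gives $1\le64\zeta+4\alpha s/\zeta^2$, so

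$$\alpha s\ge2^{-17}.\tag{7}$$

Now put $\zeta=2^{-16}L^{-3}$. If $n<\zeta^{-2}$, then $\operatorname{disc}(s)\le n<2^{32}L^6$, and (7) proves the theorem. Otherwise $\delta\le\zeta^2/n$, and Lemma 5 applies with this $\zeta$.

Take any set $X=\{x_1,\dots,x_k\}$ with $16L\le k\le s$, and any $x_0$. By Lemma 5(ii) and Markov's inequality, there is $\chi^\circ$ such that at least $2^{k-1}$ strings $\chi$ satisfy

$$\|\mu_\chi-\mu_{\chi^\circ}\|_1\le32\zeta .$$

Let $j=\lfloor k/(16L)\rfloor\ge k/(32L)$. Label each such string by its Hamming weight and by a vector $v$ from Lemma 6 applied to $(\mu_\chi-\mu_{\chi^\circ})/(32\zeta)$. The number of labels is at most

$$(k+1)(2N+1)^j\le(k+1)e^{k/16}.$$

Since $2(k+1)<e^L\le e^{k/16}$, more than $2^ke^{-k/8}$ strings share one label. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most $2^ke^{-k/8}$ strings. So two strings $\chi,\chi'$ with the same label differ in more than $k/4$ positions.

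Their weights are equal, so

$$u_\chi-u_{\chi'}=\sum_{i=1}^k(\chi_i-\chi_i')e_{x_i}.$$

This is a $\pm1$ coloring of more than a quarter of $X$. Their vectors $v$ are also equal, so

$$\|\mu_\chi-\mu_{\chi'}\|_{\mathcal F}\le\frac{128\zeta L\operatorname{disc}(j)}j\le\frac{2^{12}\zeta L^2\operatorname{disc}(s)}k .$$

By Lemma 5(i), the partial coloring has norm at most $2^{13}\zeta L^2\operatorname{disc}(s)+4\alpha s/\zeta^2$.

Start from any set of at most $s$ points and apply this step repeatedly to the uncolored points. After at most $4L$ rounds fewer than $16L$ points remain, and we color them arbitrarily. Hence

$$\operatorname{disc}(s)\le2^{15}\zeta L^3\operatorname{disc}(s)+\frac{16L\alpha s}{\zeta^2}+16L=\frac12\operatorname{disc}(s)+2^{36}L^7\alpha s+16L .$$

Together with (7), this gives $\operatorname{disc}(s)\le CL^7\alpha s$. □

## D. Proofs of Corollaries 3 and 4

*Proof of Corollary 3.* For $\epsilon n\le m\le\epsilon^2n^2$, Theorem 1 gives

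$$b^*=\tilde\Theta\big((m/(\epsilon n)^2)^{1-a}\big).\tag{8}$$

Let $m_0=\lceil(\epsilon n)^{(4-4a)/(3-2a)}\rceil$, which lies in this range. At $m=m_0$, (8) is $\tilde\Theta(m_0^{-1/2})$. For a class of bounded VC dimension, the expected sampling error of $m_0$ draws is $O(m_0^{-1/2})$. This proves the upper bound in (i).

For $m\ge m_0$, Jensen's inequality shows that the worst-case expected error is at least the bias. By monotonicity of $b^*$, it is $\tilde\Omega(m_0^{-1/2})$.

For $m<m_0$, choose a nonconstant $f\in\mathcal F$ and a dataset with $\langle h^D,f\rangle\in[1/3,2/3]$. If $\langle Q_D,f\rangle\notin[1/4,3/4]$, the bias is at least $1/12$. Otherwise $m\langle h^{D^*},f\rangle$ is binomial with parameter in $[1/4,3/4]$. Its expected distance from any fixed number is $\Omega(\sqrt m)$. In both cases the error is $\Omega(m_0^{-1/2})$, which completes (i).

For (ii), write $m$ as $n$ times the number of resamples, set (8) equal to $n^{-1/2}$, and use monotonicity in $m$. □

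*Proof of Corollary 4.* Round each coordinate of each record up to a multiple of $1/n$. This is deterministic and preserves adjacency. The empirical distribution function of the rounded data is $G_n(x)=F_n(\underline x)$, where $\underline x$ rounds each coordinate of $x$ down. Hence

$$\|G_n-F\|_\infty\le\|F_n-F\|_\infty+Md/n .$$

Apply Corollary 3(i), with $a=0$, to the indicators of lower orthants on the grid. It gives $\mathbb E\|F^*-G_n\|_\infty=\tilde O((\epsilon n)^{-2/3})$ for every dataset. The triangle inequality completes the proof. □
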